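\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\good}{\mathbf{1}_{\mathcal G}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}
\allowdisplaybreaks

\title{Uniform Finite-Size Corrections to the Level Density of the Correlated Jacobi Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the mean level density of the $p\times p$ correlated Jacobi ensemble with the saddle point approximation of Wirtz, Waltner, Kieburg and Kumar. For all sample sizes $n_1,n_2\geq p$ and all positive definite covariance matrices, the integrated densities differ by at most $C/p$, where $C$ depends only on the Dyson index. This order is optimal. We also calculate the term of order $1/p$ after Lorentzian smoothing of arbitrary width. The remainder is at most $C/[p(1+K)]$, where $K$ is an explicit effective number of levels within that width. The results hold for real, complex and quaternion Gaussian matrices, and for a recursively defined extension to every $\beta>0$.
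\end{abstract}

\section{Introduction}

The comparison of two sample covariance matrices leads to the Jacobi ensemble~\cite{Muirhead}. If both samples have the same population covariance, one obtains a classical ensemble which is solved by orthogonal polynomials. Otherwise the spectrum depends on $p$ population eigenvalues $\Lambda_1,\ldots,\Lambda_p$. Empirical values of these may form clusters, contain outliers and spread over many orders of magnitude.

Wirtz, Waltner, Kieburg and Kumar~\cite{WWKK} studied this correlated Jacobi ensemble and the equivalent Cauchy-Lorentz ensemble with supersymmetry. They expressed the level density $S_\beta$ as a double sum for complex matrices ($\beta=2$) and through twofold integrals for real matrices ($\beta=1$). For $n_1\propto n_2\propto p\gg1$ they reduced it to a closed form $S_*$, their fourth main result, without an error estimate. Their simulations at $p=32$ agree with $S_*$ even near outliers, and they show differences between $\beta=1$ and $\beta=2$ which $S_*$ does not describe.

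The convergence to the limiting law is classical~\cite{Wachter,Silverstein}. Its $1/p$ correction is known for fixed analytic test functions when the population spectrum is bounded and converges~\cite{BS,ZBY}. For general $\beta$ it is known on the global scale in the uncorrelated case~\cite{DP}. Local laws have been proved for the bulk of uncorrelated Jacobi matrices~\cite{EF} and, under regularity assumptions, for sample covariance matrices~\cite{KY}, whose mesoscopic statistics are treated in~\cite{LSX}. For randomly rotated sums the rate $p^{-1+\epsilon}$ holds in the regular bulk~\cite{BES}. These local results control individual realizations, but their constants depend on the shape of the spectrum. The sharp rate $1/p$ for the mean distribution function is known for uncorrelated sample covariance matrices~\cite{GT}.

We turn the approximation $S_\beta\approx S_*$ into two estimates which hold at every finite size $n_1,n_2\geq p$ and for every $\Lambda>0$. Theorem~\ref{thm1} bounds the difference of the integrated densities by $C_\beta/p$, with no logarithm. Theorem~\ref{thm2} identifies the term of order $1/p$ after smoothing. The remainder is $o(1/p)$ as soon as the effective number of levels in the smoothing window is large. Edges, cusps, outliers and heavy tails need no separate treatment. Both theorems concern the mean density of the Gaussian model and of its extension to all $\beta>0$ defined below.

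We build the spectrum by a random recursion of Dixon--Anderson type, in the manner of Forrester and Rains~\cite{FR}. A different recursion with general covariance is due to Dubbs and Edelman~\cite{DE}. Each of our steps is a polar derivative with random weights; deterministic polar derivatives were related to free probability in~\cite{PY}. We regard the saddle point as a fixed point of a self-map of a half-plane, as in~\cite{BB}. Following it along the recursion is akin to the method of characteristics~\cite{HL,GH}. The new ingredient is a M\"obius invariant estimate of one step, whose errors are summable for every spectrum if the $\Lambda_j$ are used in a suitable order.

In section~\ref{sec:model} we introduce the ensemble and the recursion. In section~\ref{sec:saddle} we assign a saddle point to every intermediate stage, and in section~\ref{sec:step} we calculate its change in one step. These changes are summed in section~\ref{sec:asymp}, which contains the two theorems. We conclude in section~\ref{sec:concl}. Appendix~\ref{app} shows that the order of the steps is irrelevant.

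\section{Correlated Jacobi Ensemble}\label{sec:model}

\subsection{Matrix Model}

Let $F$ and $B$ be independent matrices of sizes $p\times n_1$ and $p\times n_2$, where $n_1,n_2\geq p$. Their columns are independent centered real, complex or quaternion Gaussian vectors ($\beta=1,2,4$) with positive definite covariances $C_F$ and $C_B$. We consider
\begin{equation}
H=(FF^\dagger-BB^\dagger)(FF^\dagger+BB^\dagger)^{-1}.
\end{equation}
After a congruence we may take $C_F=\mathbf 1$ and $C_B=\Lambda={\rm diag}(\Lambda_1,\ldots,\Lambda_p)$. The eigenvalues $x\in(-1,1)$ of $H$ correspond to the values
\begin{equation}\label{bx}
b=\frac{1-x}{1+x}
\end{equation}
at which $BB^\dagger-bFF^\dagger$ is singular. These are the levels of the Cauchy-Lorentz ensemble. Kramers pairs are counted once, and the mean level density $S_\beta(x)$ is normalized to one. We put
\[
\theta=\frac\beta2,\qquad \mu=n_1+n_2-p,\qquad c_\beta=\frac1\beta-\frac12 .
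\]
The saddle point equation and the approximate density of Ref.~\cite{WWKK} are
\begin{gather}
\mathcal L'(q_0):=\frac{\mu}{p(1+q_0)}-\frac{n_2}{pq_0}-\frac1p\sum_{j=1}^p\frac{\Lambda_j}{b-q_0\Lambda_j}=0,\label{saddle}\\
S_*(x)=\frac{2\mu}{\pi p(1-x^2)}\,\frac{|\im q_0|}{|1+q_0|^2}.\label{Sstar}
\end{gather}
Here $q_0$ is a non-real solution, and $S_*(x)=0$ if there is none.

\subsection{Recursion for Arbitrary $\beta$}

Take points $x_1,\ldots,x_n\in[-1,1]$, a number $\alpha\in(-1,1)$, and weights $\gamma_1,\ldots,\gamma_n$ with the Dirichlet distribution of parameters $(\theta,\ldots,\theta)$. A \emph{step} replaces the points by the $n-1$ zeros $\widetilde x_a$ of
\begin{equation}\label{step}
w\mapsto\sum_{a=1}^n\gamma_a(1-\alpha x_a)\prod_{i\neq a}(w-x_i).
\end{equation}
Every multiplicity drops by one, and one simple zero appears between neighbouring distinct points. We call $\zeta=1/\alpha\in(\mathbb R\cup\{\infty\})\setminus[-1,1]$ the \emph{pole} of the step. The new zeros solve $\sum_a\gamma_a(x_a-\zeta)/(x_a-w)=0$. Hence the step is covariant under M\"obius maps, with unchanged weights.

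Let us add the rows of $F$ and $B$ one at a time. Suppose that the first $j-1$ rows yield the levels $b_1,\ldots,b_{j-1}$. A common linear transformation of these rows and rotations of the columns bring them to the form $e_i$ in $F$ and $\sqrt{b_i}\,e_i$ in $B$. This does not affect the law of the $j$th rows. For real $b$ the Schur complement of the old block in $BB^\dagger-bFF^\dagger$ is
\[
\sum_{i\geq j}|B_{ji}|^2-b\sum_{i\geq j}|F_{ji}|^2+b\sum_{i<j}\frac{|B_{ji}-\sqrt{b_i}F_{ji}|^2}{b-b_i}
\ \propto\ b\sum_a g_a\frac{\Lambda_j+b_a}{b-b_a}.
\]
The $g_a$ are independent Gamma variables of shape $\theta$. The last sum runs over the old levels, $n_2-j+1$ points at $0$ and $n_1-j+1$ points at $\infty$. In the variable $x$ this is the step~\eqref{step}.

Thus the spectrum of $H$ is generated as follows. \emph{Start with $n_1$ points at $-1$ and $n_2$ points at $1$, and perform $p$ independent steps with $\alpha_j=(1-\Lambda_j)/(1+\Lambda_j)$.} The $\mu$ final points are the $p$ eigenvalues, $n_1-p$ points at $-1$ and $n_2-p$ points at $1$. For $\beta\notin\{1,2,4\}$ we take this as the definition of the ensemble and of $S_\beta$.

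Until the theorems are stated we fix $\mu\geq2$. A \emph{configuration} consists of $k\leq\mu$ poles and $n=\mu+k$ points in $[-1,1]$, such that the points are not all equal and those in $(-1,1)$ are distinct. A step uses up one pole and leads to another configuration. Let $\mathcal N(t)$ be the mean number of points larger than $t$ after all $k$ steps. By appendix~\ref{app}, it does not depend on the order of the poles.

Any two outcomes $x,x^*$ of one step, ordered increasingly, satisfy $x_a\leq x^*_{a+1}$ by interlacing. This relation survives a further step if we couple the weights by $\gamma^*_{a+1}=\gamma_a$ and $\gamma^*_1=\gamma_n$. Indeed, move the pole to $\infty$ and suppose that $\widetilde x^*_{a+1}<t<\widetilde x_a$. Then $x_a\leq x^*_{a+1}<t<x_{a+1}\leq x^*_{a+2}$, and
\[
\sum_i\frac{\gamma_i}{t-x_i}>0>\sum_i\frac{\gamma^*_i}{t-x^*_i}.
\]
This is impossible, because $1/(t-x_i)\leq1/(t-x^*_{i+1})$ for $i<n$ and $1/(t-x_n)<0<1/(t-x_1^*)$. We have shown the following.

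\begin{lemma}\label{lem:markov}
Whichever pole is used, the function $\widetilde{\mathcal N}$ of the new configuration satisfies $\E\widetilde{\mathcal N}=\mathcal N$ and $|\widetilde{\mathcal N}-\mathcal N|\leq1$.
\end{lemma}

\section{Saddle Point of a Configuration}\label{sec:saddle}

\subsection{Fixed Point Equation}

For a list $y=(y_1,\ldots,y_n)$ define the rational map $T_y$ by
\[
\frac{n}{T_y(q)-q}=\sum_{j=1}^n\frac1{y_j-q}.
\]
Thus $T_y(q)$ is the center of mass of the $y_j$ in any M\"obius coordinate which sends $q$ to $\infty$. In particular, a disc on the Riemann sphere which contains all $y_j$ but not $q$ also contains $T_y(q)$. This is Laguerre's theorem.

Fix $z$ in the upper half-plane $\HH$. Let $y$ consist of the $k$ poles and $\mu$ copies of $z$. The \emph{saddle point} of the configuration is the solution of
\begin{equation}\label{fix}
w=T_y(q),\qquad q=T_x(w),\qquad \im w>0>\im q.
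\end{equation}
To see that it exists, note that $f=T_x\circ T_y$ maps the closed lower half-plane, including $\infty$, into itself. It sends the poles into $[-1,1]$ and all other points into the interior. By Brouwer's theorem there is a fixed point, and it must be interior. By Schwarz's lemma it is unique, and
\[
\lambda:=f'(q)\quad\text{satisfies}\quad|\lambda|<1.
\]
Hence $w$, $q$ and $\lambda$ are holomorphic in $z$. Equations~\eqref{fix} express the stationarity of the action
\begin{equation}
\mathcal E(w,q)=\sum_{a=1}^n\ln(w-x_a)+\sum_{j=1}^k\ln(1-\alpha_jq)+\mu\ln(z-q)-n\ln(w-q),
\end{equation}
where principal branches are taken. At the saddle point we define
\begin{equation}
\Theta=\im\mathcal E,\qquad Z=\Theta+c_\beta\arg(1-\lambda).
\end{equation}
Note that $|\arg(1-\lambda)|<\pi/2$. We shall compare $Z$ with the mean $V$ of $\sum_a\arg(z-x_a)$ over the final points. If $k=0$, then $w=z$ and $\lambda=0$, so that $V=\Theta=Z$.

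\subsection{Saddle Point Measure}

Since $-q(z)$ maps $\HH$ into itself, there is a positive measure $\rho$ with
\begin{equation}\label{rho}
\frac{\mu}{z-q(z)}=\int\frac{d\rho(t)}{z-t}.
\end{equation}
Take a closed Euclidean disc which has $\pm1$ on its boundary and does not contain $z$. By Laguerre's theorem, $f$ preserves its intersection with the closed lower half-plane. Therefore the disc contains $q(z)$. It follows that $q$ stays bounded as $z\to\infty$, and that $q$ approaches $[-1,1]$ when $z$ approaches a real point outside this interval. Thus $\rho$ has mass $\mu$ and is supported in $[-1,1]$.

By stationarity, $d\mathcal E/dz$ equals~\eqref{rho}. Moreover $\Theta\to0$ as $z\to2$, because the limit points of $w$ lie in $(\mathbb R\cup\{\infty\})\setminus[-1,1]$. Hence $\Theta=\int\arg(z-t)\,d\rho(t)$, and
\begin{equation}\label{poisson}
V-\Theta=\int\Delta(t)\frac{\im z}{|z-t|^2}\,dt,\qquad \Delta(t):=\mathcal N(t)-\rho((t,\infty)).
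\end{equation}

Suppose that $\rho$ has an atom of mass $m_t>0$ at $t$, and let $z=t+i\eta$ with $\eta\to0$. Then $z-q\sim i\eta\mu/m_t$. The first equation in~\eqref{fix} gives $w-q\sim i\eta n/m_t$, whence $w-t\sim i\eta(k+m_t)/m_t$. The second equation now shows that exactly $k+m_t$ of the points $x_a$ equal $t$. Exactly $m_t$ of them survive all $k$ steps. Consequently, for $k\geq1$,
\begin{equation}\label{atoms}
\rho\text{ has no atoms in }(-1,1),\qquad \Delta(-1)\leq0\leq\Delta(1-0).
\end{equation}

Our error terms are controlled by
\begin{equation}\label{K}
K(z)=\mu\left(1-\left|\frac{z-\bar q}{z-q}\right|^2\right)=\min_{a\in\mathbb C}\int\left|\frac{t-z}{t-\bar z}-a\right|^2d\rho(t),
\end{equation}
where the second equality follows from~\eqref{rho}. This is an effective number of levels seen from $z=x+i\eta$. For instance, $K(z)$ is at least the smaller of the $\rho$-masses of $[x-\eta,x-\eta/2]$ and $[x+\eta/2,x+\eta]$.

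With the hyperbolic distance $d$ on $\HH$ we have $K=\mu/\cosh^2(d(z,\bar q)/2)$. Holomorphic maps do not increase $d$. Therefore $K$ changes by a bounded factor when $z$ moves by a bounded hyperbolic distance.

\subsection{Initial Configuration}

In the variable~\eqref{bx}, the initial configuration has $n_2$ points at $0$, $n_1$ points at $\infty$ and the poles $-\Lambda_j$. In this coordinate, with $b=(1-z)/(1+z)$,
\[
f(q)=-\frac{n_1}{n_2}\left(q+\frac{n_1+n_2}{\mu/(b-q)-\sum_j1/(\Lambda_j+q)}\right).
\]
The substitution $q=-b/q_0$ turns $f(q)=q$ into Eq.~\eqref{saddle}. It selects the branch $q_0(z)$ used from now on. Differentiating $f$ and using~\eqref{saddle}, we find
\begin{equation}\label{lambda}
1-\lambda=\frac{n_1+n_2}{n_1n_2}\left(n_1-\frac{\mu}{(1+q_0)^2}-\sum_{j=1}^p\frac{b^2}{(b-q_0\Lambda_j)^2}\right)=\frac{p(n_1+n_2)}{n_1n_2}\,q_0^2\mathcal L''(q_0).
\end{equation}
A non-real solution at real $z$ persists for nearby $z$ by Hurwitz's theorem. By uniqueness, it or its conjugate is the boundary value of our branch. Since $q(z)$ is algebraic, Eqs.~\eqref{rho} and~\eqref{atoms} yield
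\begin{equation}\label{rhoS}
d\rho(x)=pS_*(x)\,dx\qquad\text{on }(-1,1).
\end{equation}

\section{A Single Step of the Recursion}\label{sec:step}

In this section $k\geq1$ and $K\geq K_0$, where $K_0$ is a large constant. From now on all constants, including those implied by $O$, $\lesssim$ and $\asymp$, depend only on $\beta$. Square brackets denote arithmetic means over $n$ terms. A tilde marks quantities after the step, and $m=n-1$.

\subsection{Adapted Coordinates}

Let $c$ be a M\"obius map of $\HH$ onto the unit disc with $c(q)=\infty$ and $c(w)=\tau/\kappa$, where $\tau\geq0$ and $\kappa=\sqrt{1+\tau^2}$. Put
\[
Y_j=\kappa c(y_j)-\tau,\qquad X_a=\frac1{\kappa c(x_a)-\tau},\qquad M=\frac n{\kappa^2}.
\]
For all $a$, and for all $j$ which belong to poles, we have $|X_a-\tau|=|Y_j+\tau|=\kappa$, that is
\begin{equation}\label{circle}
(X_a-\tau)\bar X_a=1+\tau X_a,\qquad (Y_j+\tau)\bar Y_j=1-\tau Y_j.
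\end{equation}
These numbers have modulus between $1/(2\kappa)$ and $2\kappa$. The upper bound also holds for the copies of $z$. Equations~\eqref{fix} become $[X]=[Y]=0$, and therefore
\[
[|X|^2]=1,\qquad [|Y|^2]=1-K/M.
\]

For points $(w',q')$ near the saddle point we use the coordinates $u=\kappa c(w')-\tau$ and $s=1/(\kappa c(q')-\tau)$. Then
\begin{equation}\label{action}
\mathcal E(w',q')-\mathcal E(w,q)=L(u)+\sum_{j=1}^n\ln(1-sY_j)-n\ln(1-us),
\end{equation}
where $L(u)=\sum_a\ln(1-uX_a)$. Write $\iota_u(X)=X/(1-uX)$. The maps $T_x$ and $T_y$ become the maps $T$ and $R$ given by
\[
\iota_u(T(u))=[\iota_u(X)]=:g(u),\qquad \iota_s(R(s))=[\iota_s(Y)].
\]
We work on discs $|u|,|s|\leq\delta/\kappa$ with a small constant $\delta$, and $\|\cdot\|$ is the supremum norm there. We shrink $\delta$ a fixed number of times in order to compose maps and apply Cauchy's estimates. The constant $K_0$ is chosen afterwards. On these discs $|T(u)|\leq2|u|$ and $|R(s)|\leq2|s|$. Hence $T'=O(1)$ and $T''=O(\kappa)$.

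With $A=[X^2]=T'(0)$ we have $|A|\leq1$ and $\lambda=A[Y^2]$. Define
\begin{equation}\label{Omega}
\varepsilon^2=|1-\lambda|\geq K/M,\qquad \Omega=M\varepsilon^2.
\end{equation}
Then $K\leq M\leq n$ and $K\leq\Omega\leq2M$.

The coordinate $\chi=\kappa s/(1+\tau s)$ maps the lower half-plane onto the unit disc. In it $f$ takes the form $\chi\mapsto\chi f_1(\chi)$ with $|f_1|<1$ and $f_1(0)=\lambda$. For small $\chi$, the Schwarz--Pick lemma gives $|f_1-\lambda|\lesssim(1-|\lambda|^2)|\chi|\lesssim\varepsilon^2|\chi|$. In the coordinate $s$ this means
\begin{equation}\label{pick}
f(s)-s=-(1-\lambda)\,s\,\bigl(1+O(\kappa|s|)\bigr).
\end{equation}
This relation takes the place of a regularity assumption.

\subsection{Choice of the Pole and Fluctuating Part}

We claim that the coordinate $Y$ of some pole satisfies
\begin{equation}\label{choice}
|\bar Y-AY|\leq4\varepsilon|Y|.
\end{equation}
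This is trivial if $\varepsilon>1/2$, so let $\varepsilon\leq1/2$. We have
\[
\sum_j|\bar Y_j-AY_j|^2\leq n(2-2\re\lambda)\leq2n\varepsilon^2.
\]
Since $\sum_jY_j=0$ and $k\leq\mu$, the Cauchy--Schwarz inequality shows that the copies of $z$ contribute at most half of $\sum_j|Y_j|^2$. The poles therefore contribute at least $n(1-\varepsilon^2)/2\geq3n/8$, which proves the claim. We perform the step with the first such pole and put
\[
v=|Y|^2/n.
\]
The quantities $v$, $\kappa|Y|/n$ and $1/n$ are all $O(1/M)$.

Let $t_\gamma=w'-1/\sum_a\gamma_a(w'-x_a)^{-1}$, which lies in the lower half-plane. By~\eqref{step},
\[
\sum_a\arg(w'-\widetilde x_a)-\sum_a\arg(w'-x_a)=\arg(1-\alpha t_\gamma)-\arg(w'-t_\gamma).
\]
Indeed, both sides are continuous arguments of the same function, and they agree as $w'\to\infty$. Thus $\im(\widetilde{\mathcal E}-\mathcal E)(w',q')$ is an argument of
\begin{equation}\label{cross}
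\frac{(1-\alpha t_\gamma)(w'-q')}{(w'-t_\gamma)(1-\alpha q')}=\frac{1-us}{1-sY}\sum_a\gamma_a\frac{1-X_aY}{1-uX_a}.
\end{equation}
The equality is the invariance of cross ratios. This argument is continuous in $(\gamma,u,s)$, and it vanishes at $\gamma_a=1/n$, $u=s=0$.

The last sum in~\eqref{cross} equals $(1+(u-Y)g(u))(1+N(u))$, where
\[
N(u)=\sum_a\gamma_a\varphi_a(u),\qquad \varphi_a(u)=\frac{(u-Y)(\iota_u(X_a)-g(u))}{1+(u-Y)g(u)},\qquad[\varphi]=0.
\]
The purpose of~\eqref{choice} is to make $N$ almost constant when $\varepsilon$ is small. Put $\nu=\tau(1+A)$. By~\eqref{circle},
\begin{align*}
d_a&:=X_a^2-\nu X_a-A=(X_a-\tau)(X_a-A\bar X_a),\\
d_Y&:=1-\nu Y-AY^2=(Y+\tau)(\bar Y-AY).
\end{align*}
Hence $[d]=0$, $[|d|^2]=\kappa^2(1-|A|^2)\leq2\kappa^2\varepsilon^2$ and $|d_Y|\leq4\kappa\varepsilon|Y|$. With $r_a=ud_a/(1-uX_a)$ one has the identity $(1-\nu u-Au^2)\iota_u(X_a)=X_a+Au+r_a$. It leads to
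\[
\varphi_a(u)=-Y\,\frac{X_a+r_a-[r]}{1+ud_Y/(Y-u)-Y[r]}.
\]
Here $|r_a|\lesssim|X_a|$, $[|r|^2]\lesssim\varepsilon^2$ and $[r]=u^2[d\,\iota_u(X)]=O(\delta^2\varepsilon/\kappa)$. Since $|Y-u|\geq|Y|/2$, the denominator is $1+O(\delta\varepsilon)$. We conclude that
\begin{equation}\label{phi}
|\varphi_a|\lesssim\kappa|Y|,\qquad[|\varphi|^2]\lesssim|Y|^2,\qquad[|\varphi(u)-\varphi(0)|^2]\lesssim\varepsilon^2|Y|^2.
\end{equation}

Write $\gamma_a=g_a/\sum_ig_i$ with independent Gamma variables. The denominator is independent of $\gamma$. For any complex numbers $\psi_a$ with $[\psi]=0$, the sum $\Psi=\sum_a\gamma_a\psi_a$ therefore satisfies
\begin{equation}\label{dir}
\E\Psi=0,\quad\E\Psi^2=\frac{[\psi^2]}{n\theta+1},\quad\E\Psi^3=\frac{2[\psi^3]}{(n\theta+1)(n\theta+2)},\quad\E|\Psi|^4\lesssim\frac{[|\psi|^2]^2}{n^2}.
\end{equation}
Together with~\eqref{phi} and Cauchy's formula this gives
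\begin{equation}\label{noise}
\E\|N\|^4\lesssim v^2,\qquad\E\|N-N(0)\|^2\lesssim\varepsilon^2v.
\end{equation}
Let $\mathcal G$ be the event $\|N\|\leq1/2$. Its complement has probability $O(v^2)$. The set $\mathcal G$ is convex in $\gamma$ and contains the uniform weights. On it we may therefore use principal logarithms of the factors in~\eqref{cross}.

\subsection{Deterministic Part}

We first construct an idealized step which leaves $q$ and $\Theta$ unchanged. Define $W=W(u,\sigma)$ by $n\iota_\sigma(W)=\iota_\sigma(Y)+m\iota_\sigma(u)$. Explicitly,
\[
W(u,\sigma)=u+\frac{(Y-u)(1-u\sigma)}{n-mY\sigma-u\sigma}.
\]
Then $W-u=O(|Y|/n)$ and $\partial_\sigma W=O(v)$. The removal of the pole changes $R$ into the map $\widetilde R$ with
\[
R(s)=W(\widetilde R(s),s),\qquad u_0:=\widetilde R(0)=-Y/m.
\]
By the contraction principle, the equation $\sigma=T(W(u,\sigma))$ has a unique solution $\sigma(u)$ in our disc, and it is holomorphic. Put $\hat u=W(u,\sigma(u))$ and
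\begin{align*}
J(u',u)&=L(u')-n\ln(1-u'T(u'))+\ln(1-YT(u'))+m\ln(1-uT(u')),\\
L^\circ(u)&=J(\hat u,u).
\end{align*}
With $T=T(u')$ and $W=W(u,T)$, differentiation gives
\begin{equation}\label{dJ}
\partial_{u'}J=nT'(u')\,\frac{u'-W}{(1-u'T)(1-WT)}.
\end{equation}
This vanishes at $u'=\hat u$, so that $(L^\circ)'(u)=-m\iota_u(\sigma(u))$. At $u=u_0$ we have $\hat u=\sigma=0$ and $L^\circ=0$.

Now let $u=\widetilde R(s)$. Subtracting $f(s)=T(W(u,s))$ from $\sigma(u)=T(W(u,\sigma(u)))$, we obtain
\[
\sigma(u)-f(s)=\omega(s)(\sigma(u)-s).
\]
The divided difference $\omega$ is holomorphic and $O(v)$, with $\omega(0)=A\,\partial_\sigma W(u_0,0)=AY^2/m$. In view of~\eqref{pick},
\begin{equation}\label{ideal}
\sigma(\widetilde R(s))-s=-(1-\lambda)\,s\,P(s),\qquad |P-1|\leq\tfrac12,\qquad P(0)=\frac1{1-AY^2/m},
\end{equation}
where $P$ is deterministic and holomorphic.

We compare this with the true step. Since $1+(u-Y)g=(1-YT)/(1-uT)$, the true step replaces $L(u)$ by $J(u,u)+\ln(1+N(u))$. On the segment from $\hat u$ to $u$ we have in~\eqref{dJ}
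\[
u'-W=(u'-\hat u)(1+O(v)),\qquad T'(u')=T'(u)+O(1/M),
\]
and the denominator is $(1-uT(u))^2(1+O(1/M))$. Moreover
\[
\hat u-u=\frac{(Y-u)(1-uT(u))}{n(1-YT(u))}\,(1+O(1/M)).
\]
Integration along the segment yields
\[
J(u,u)-L^\circ(u)=\frac{T'(u)(Y-u)^2}{2n(1-YT(u))^2}+O\Bigl(\frac vM\Bigr)=\frac{[\varphi(u)^2]}{2n}+O\Bigl(\frac vM\Bigr).
\]
For the last equality we used $T'=(g'-g^2)(1-uT)^2$. On $\mathcal G$ the true step therefore replaces $L$ by $L^\circ+\Phi$, where
\begin{equation}\label{Phi}
\Phi(u)=\ln(1+N(u))+\frac{[\varphi(u)^2]}{2n}+O\Bigl(\frac vM\Bigr).
\end{equation}
Put $h=\|\Phi-\Phi(0)\|$. By~\eqref{phi} and $1/M\leq\varepsilon^2$ we have $h\lesssim\|N-N(0)\|+\varepsilon v$. Hence
\begin{equation}\label{h}
h\lesssim1\ \text{ on }\mathcal G,\qquad\E h^2\good\lesssim\varepsilon^2v.
\end{equation}

\subsection{New Saddle Point}

On $\mathcal G$ the new map $\widetilde T$ satisfies $\iota_u(\widetilde T(u))=\iota_u(\sigma(u))-\Phi'(u)/m$. With $u=\widetilde R(s)$ and $\sigma=\sigma(u)$, Eq.~\eqref{ideal} gives
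\[
\frac{\kappa(s-\widetilde f(s))}{1-\lambda}=\kappa sP(s)+\frac{\kappa(1-u\sigma)^2\Phi'(u)}{(1-\lambda)\bigl(m-u(1-u\sigma)\Phi'(u)\bigr)}.
\]
We call a quantity a \emph{linear term} if it is a deterministic linear functional of $\Phi-\Phi(0)$ of norm $O(1/\Omega)$. The last fraction is a linear term plus $O(h^2/\Omega^2)$, uniformly in $s$. It is small, because $h/\Omega\lesssim1/K_0$. By Rouch\'e's theorem $\widetilde f$ has a fixed point $s_*$ with $\kappa|s_*|\lesssim h/\Omega$. By uniqueness, this is the new saddle point. Taylor expansion of the last display and of its derivative shows that
\begin{align}
\kappa s_*&=\text{linear term}+O(h^2/\Omega^2),\label{shift}\\
\ln\frac{1-\widetilde\lambda}{1-\lambda}&=\frac{AY^2}{n}+\text{linear term}+O(h^2/\Omega^2+v/M).\label{dlambda}
\end{align}

By~\eqref{action} and~\eqref{cross}, $\widetilde\Theta-\Theta$ is the imaginary part of
\[
\Phi(u)+\Bigl\{L^\circ(u)+{\sum_j}'\ln(1-sY_j)-m\ln(1-us)\Bigr\}
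\]
at $s=s_*$, $u=\widetilde R(s_*)$. The prime omits the chosen pole. The curly bracket vanishes at $(u_0,0)$. Along the curve $u=\widetilde R(s)$ its partial derivative in $s$ is zero. Its partial derivative in $u$ is $m(\iota_u(s)-\iota_u(\sigma))=O(n\varepsilon^2|s|)$. Thus the bracket is $O(n\varepsilon^2|s_*|^2)=O(h^2/\Omega)$. The same bound holds for $\Phi(u)-\Phi(u_0)$, and so
\begin{equation}\label{dTheta}
\widetilde\Theta-\Theta=\im\Phi(u_0)+O(h^2/\Omega).
\end{equation}

It remains to average. Both on and off $\mathcal G$ we have
\begin{align*}
\good\ln(1+N)&=N-\tfrac12N^2+\tfrac13N^3+O(\|N\|^4),\\
\good(\Phi-\Phi(0))&=N-N(0)+O\bigl(\|N\|\,\|N-N(0)\|+\varepsilon v\bigr).
\end{align*}
By the second line and~\eqref{noise}, the mean of a linear term on $\mathcal G$ is
\[
O(\varepsilon v/\Omega)=O\bigl(v/\sqrt{M\Omega}\bigr).
\]
By~\eqref{h}, the mean of $h^2/\Omega$ on $\mathcal G$ is $O(v/M)$. Equations~\eqref{phi} and~\eqref{dir} give $\E N^3=O(v/M)$ and $[\varphi(u_0)^2]=AY^2+O(|Y|^2/M)$. Inserting the first line in~\eqref{Phi} and~\eqref{dTheta}, we find
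\[
\E(\widetilde\Theta-\Theta)\good=\Bigl(\frac1{2n}-\frac1{2(n\theta+1)}\Bigr)\im(AY^2)+O\Bigl(\frac vM\Bigr)=-c_\beta\frac{\im(AY^2)}n+O\Bigl(\frac vM\Bigr).
\]
In $Z$ this drift cancels against the first term of~\eqref{dlambda}.

Finally, let $\xi$ be any M\"obius map of the lower half-plane onto the unit disc. It is holomorphic and bounded for $|s|<1/(2\kappa)$. Therefore $\xi(\widetilde q)-\xi(q)$ also has the form~\eqref{shift}. We collect these results.

\begin{lemma}\label{lem:step}
Let $k\geq1$ and $K\geq K_0$. Perform the step with a pole satisfying~\eqref{choice}. Then
\begin{gather*}
\mathbb P(\mathcal G^c)+|\E(\widetilde Z-Z)\good|+|\E(\xi(\widetilde q)-\xi(q))\good|\lesssim\frac v{\sqrt{MK}},\\
\E|\xi(\widetilde q)-\xi(q)|^2\good\lesssim\frac v{MK}.
\end{gather*}
\end{lemma}

\section{Asymptotics of the Level Density}\label{sec:asymp}

\subsection{Summation of the Steps}

Let $D$ be the supremum of $|\Delta(t)|$ over all $t$ and all configurations with the given $\mu$. Clearly $D\leq\mu$. Consider a configuration with saddle point $q^\circ$ and with $K=K(z)$ sufficiently large. Choose $\xi$ with $\xi(q^\circ)=0$.

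We perform steps as in Lemma~\ref{lem:step} until no pole is left. In two cases we stop and speak of \emph{failure}. The first is a step outside $\mathcal G$; we then discard this step and keep the previous configuration. The second is a step which leads to $|\xi(q)|>1/2$. Before we stop, $q$ stays within a bounded hyperbolic distance of $q^\circ$. The current value of~\eqref{K} is then comparable to $K$, and the lemma applies.

We first bound the sum of the errors. Let $c^\circ$ map $\HH$ onto the unit disc with $c^\circ(q^\circ)=\infty$. For the current list $y$ and the chosen pole $\zeta$ put
\[
a=[c^\circ(y)],\qquad M^\circ=n(1-|a|^2),\qquad v^\circ=|c^\circ(\zeta)-a|^2/M^\circ.
\]
These are $M$ and $v$ evaluated at $(T_y(q^\circ),q^\circ)$ instead of $(T_y(q),q)$. Now $M=n/\cosh^2(d(w,\bar q)/2)$, and $nv$ is the ratio of the Poisson kernels of $\bar q$ and $w$ at $\zeta$. Since $T_y$ does not increase hyperbolic distances, Harnack's inequality gives $M\asymp M^\circ$ and $v\asymp v^\circ$.

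As $|c^\circ(\zeta)|=1$, the removal of the pole lowers $M^\circ$ by exactly
\[
M^\circ-\widetilde M^\circ=\frac n{n-1}|c^\circ(\zeta)-a|^2\geq v^\circ M^\circ.
\]
At all times $M^\circ\geq\sum_j(1-|c^\circ(y_j)|^2)=K$. Therefore, for every realization,
\begin{equation}\label{sum}
\sum_{\rm steps}\frac vM\lesssim\sum_{\rm steps}\frac v{\sqrt{MK}}\lesssim\frac1{\sqrt K}\int_K^\infty\frac{dt}{t^{3/2}}=\frac2K.
\end{equation}

By Lemma~\ref{lem:step} and~\eqref{sum}, the first kind of failure has probability $O(1/K)$. The stopped process $\xi(q)$ has total drift $O(1/K)$ and a martingale part of variance $O(1/K^2)$. By Markov's inequality, the second kind of failure also has probability $O(1/K)$.

Furthermore, the mean of the stopped value of $Z$ differs from its starting value by $O(1/K)$. The same holds for $V$. Indeed, by Lemma~\ref{lem:markov}, $V$ is a martingale, and discarding a step changes it by at most $\pi$. Without failure we end with $V=Z$. In every case $|V-Z|\leq\pi D+\pi|c_\beta|/2$ by~\eqref{poisson}. Hence there is a constant $K_1$ such that every configuration satisfies
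\begin{equation}\label{boot}
|V-Z|\lesssim\frac{1+D}{K(z)}\qquad\text{if }K(z)\geq K_1.
\end{equation}

\subsection{Integrated Level Density}

We now bound $D$ by a conformally invariant version of Esseen's smoothing argument. Let $m_0$ be a large constant and suppose that $D>m_0+1$. Choose a configuration and a point $t_0$ with $|\Delta(t_0)|\geq D-1$. Then $k\geq1$ and $t_0\in[-1,1)$.

Assume that $\Delta(t_0)>0$. Since $\mathcal N$ is non-increasing,
\[
\Delta(t)\geq\Delta(t_0)-\rho((t,t_0])\qquad\text{for }t<t_0.
\]
By~\eqref{atoms} there is an interval $I\subset(-1,t_0)$ with right endpoint $t_0$ and $\rho(I)=m_0$. On it $\Delta\geq D-1-m_0$. If $\Delta(t_0)<0$, we find in the same way such an interval to the right of $t_0$, on which $-\Delta\geq D-1-m_0$.

Every atomless probability measure on the circle has a conformal barycenter~\cite{DouEar}. Thus there is a point $z_0\in\HH$ with
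\[
\int_I\frac{t-z_0}{t-\bar z_0}\,d\rho(t)=0.
\]
Equation~\eqref{K} gives $K(z_0)\geq m_0$. The harmonic measure of $I$ from $z_0$ is at least $1/2$, since otherwise the integrand would lie in an open half-plane. Moving a fixed hyperbolic distance towards $I$, we reach a point $z$ from which $I$ has harmonic measure at least $9/10$. There we still have $K(z)\gtrsim m_0$. Equations~\eqref{poisson} and~\eqref{boot} now yield
\[
\frac9{10}(D-1-m_0)-\frac1{10}D\leq\frac{|c_\beta|}2+\frac{C(1+D)}{m_0}.
\]
If $m_0$ is large enough, depending only on $\beta$, this implies
\begin{equation}\label{D}
D\lesssim1.
\end{equation}

We apply~\eqref{D} to the initial configuration. The replacement
\begin{equation}\label{copies}
(p,n_1,n_2,\Lambda)\to(lp,ln_1,ln_2,\Lambda\otimes\mathbf 1_l)
\end{equation}
leaves $q_0$, $\lambda$ and $S_*$ unchanged. It multiplies $\rho$, $K$, $\Delta(-1)$ and $\Delta(1-0)$ by $l$. The last two must therefore vanish. Together with~\eqref{rhoS}, this gives
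\begin{equation}\label{rhofull}
d\rho=pS_*(x)\,dx+(n_1-p)\delta_{-1}+(n_2-p)\delta_1.
\end{equation}
In particular $S_*$ is a probability density. Through~\eqref{copies} this also covers the omitted case $\mu=1$, that is $p=n_1=n_2=1$, where the bound below is trivial. Equations~\eqref{D} and~\eqref{rhofull} give our first main result.

\begin{theorem}\label{thm1}
For every $\beta>0$ there is a constant $C_\beta$ such that, for all $n_1,n_2\geq p\geq1$ and all $\Lambda_1,\ldots,\Lambda_p>0$, the ensemble of section~\ref{sec:model} satisfies
\[
\sup_{-1\leq x\leq1}\left|\int_{-1}^x\bigl(S_\beta(t)-S_*(t)\bigr)dt\right|\leq\frac{C_\beta}p.
\]
By the substitution~\eqref{bx}, the same bound holds for the Cauchy-Lorentz ensemble.
\end{theorem}

The order $1/p$ cannot be improved for any $\beta$. Take $n_1=n_2=p\geq2$ and $\Lambda_1=1$, and let $\Lambda_2,\ldots,\Lambda_p\to\infty$. We perform these $p-1$ steps first. In the limit $\alpha\to-1$, each of them merely removes one point at $1$. The last step leaves a single level $b=g_\theta/g_{p\theta}$ in $(0,\infty)$, a ratio of independent Gamma variables with the indicated shapes.

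In the same limit, Eq.~\eqref{saddle} becomes $pq_0^2-(p-1)bq_0+b=0$. This has only real solutions for $b\geq b_+=4p/(p-1)^2$. By Hurwitz's theorem $q(z)$ converges, so $\rho$ converges weakly, and the mass it assigns to $b\in[b_+,2b_+]$ tends to zero. However, the probability that $g_\theta/g_{p\theta}$ lies in this interval is positive and has a positive limit as $p\to\infty$. The supremum over $\Lambda$ of the left-hand side in Theorem~\ref{thm1} is thus $\gtrsim1/p$.

\subsection{Correction of Order $1/p$}

We insert~\eqref{D} back into~\eqref{boot}. For $K<K_1$ we use~\eqref{poisson} and Theorem~\ref{thm1} instead. This gives $|V-Z|\lesssim1/(1+K)$ on all of $\HH$. The function $V-Z$ is harmonic, and $K$ varies by a bounded factor on the disc of radius $\im z/2$ about $z$. The gradient of $V-Z$ is therefore $O(1/((1+K)\im z))$. With~\eqref{lambda} and~\eqref{rhofull} we arrive at our second main result.

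\begin{theorem}\label{thm2}
Let $\beta>0$, $n_1,n_2\geq p\geq1$ and $\Lambda_1,\ldots,\Lambda_p>0$. For $z\in\HH$ let $q_0(z)$ be the solution of~\eqref{saddle} selected in section~\ref{sec:saddle}, and let $K(z)$ be given by~\eqref{K} and~\eqref{rhofull}. Then $q_0^2\mathcal L''(q_0)$ has positive real part, and
\begin{align*}
\left|\int_{-1}^1\arg(z-t)\bigl(S_\beta(t)-S_*(t)\bigr)dt-\frac{2-\beta}{2\beta p}\arg\bigl(q_0^2\mathcal L''(q_0)\bigr)\right|&\leq\frac{C_\beta}{p\,(1+K(z))},\\
\left|\int_{-1}^1\frac{S_\beta(t)-S_*(t)}{z-t}\,dt-\frac{2-\beta}{2\beta p}\,\frac d{dz}\ln\bigl(q_0^2\mathcal L''(q_0)\bigr)\right|&\leq\frac{C_\beta}{p\,(1+K(z))\im z}.
\end{align*}
The constant $C_\beta$ depends only on $\beta$.
\end{theorem}

The first line concerns the integrated density smoothed with a Lorentzian of width $\im z$. The imaginary part of the second line gives the smoothed density itself. On the macroscopic scale, where $K\asymp p$ and $\im z\asymp1$, the remainder is $O(p^{-2})$. For $\beta=2$ the correction vanishes.

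Ref.~\cite{WWKK} proposes to replace a real ensemble by its doubly degenerate copy, for which the integrals can be done in closed form. Let $S_\beta^{(l)}$ denote the density after the replacement~\eqref{copies}. By Theorem~\ref{thm1}, this replacement changes the integrated density by at most $2C_\beta/p$. By Theorem~\ref{thm2}, it divides the correction by $l$. The missing half of the correction for $\beta=1$, $l=2$ is restored with the help of the complex ensemble:
\begin{equation}
\left|\int_{-1}^1\arg(z-t)\bigl(S_1-2S_1^{(2)}+S_2\bigr)(t)\,dt\right|\leq\frac{C}{p\,(1+K(z))},
\end{equation}
where $C$ is an absolute constant.

\section{Conclusions}\label{sec:concl}

We showed that the saddle point density of the correlated Jacobi ensemble predicts the mean number of levels in any interval up to a constant. For $n_1,n_2\geq p$ this constant depends neither on the dimensions nor on the covariances. After smoothing over a large effective number of levels, the remaining discrepancy is given by the phase of $q_0^2\mathcal L''(q_0)$. To this order the Dyson index enters only through the factor $1/\beta-1/2$.

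We did not optimize the constants, and we make no pointwise statement about the unsmoothed density. Such a statement would have to control oscillations on the scale of the level spacing. It would also be interesting to follow several saddle points through the same recursion, in order to expand the $k$-point generating function with the same uniformity.

\appendix

\section{Commutation of the Steps}\label{app}

We show that two consecutive steps with distinct poles may be interchanged. By M\"obius covariance we take the poles to be $\infty$ and $0$, and all points to be positive. By continuity we may assume that the points are distinct.

Let $x=x^{(n)},x^{(n-1)},\ldots,x^{(1)}$ be generated by steps with pole $\infty$, that is, with $\alpha=0$ in~\eqref{step}. Write $\pi_k$ for the product of the entries of $x^{(k)}$, put $\pi_0=1$, and define
\[
\mathcal F_n(x;s)=\E\prod_{k=1}^n\left(\frac{\pi_k}{\pi_{k-1}}\right)^{s_k+\theta k},\qquad s\in\mathbb R^n.
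\]
Up to normalization and a common shift of the $s_k$, this is the integral representation of the Heckman--Opdam hypergeometric function of type $A$. We use two known facts, both valid for all $\theta>0$:
\begin{itemize}
\item $\mathcal F_n(x;s)$ is symmetric in $s_1,\ldots,s_n$, see~\cite[section~6]{BG} and~\cite{Sun}. For $\beta=1,2,4$ this is the Weyl group invariance of spherical functions.
\item If the exponents $s_k+\theta k$ form a partition, then $\mathcal F_n$ is a nonzero multiple of the corresponding Jack polynomial in $x$, see~\cite{OO}.
\end{itemize}

A step with pole $0$ is a step with pole $\infty$ and weights $\hat\gamma_a=\gamma_ax_a/\sum_i\gamma_ix_i$. Relative to the Dirichlet law, these weights have the density
\[
\pi_n^{-\theta}\Bigl(\sum_a\frac{\hat\gamma_a}{x_a}\Bigr)^{-n\theta}=\pi_n^{(n-1)\theta}\pi_{n-1}^{-n\theta}.
\]
The equality follows by evaluating~\eqref{step} at $w=0$. The averages of a function $\psi$ of the resulting $n-2$ points in the two orders are therefore
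\[
\E\,\pi_{n-1}^{(n-2)\theta}\pi_{n-2}^{-(n-1)\theta}\psi(x^{(n-2)})\qquad\text{and}\qquad\E\,\pi_n^{(n-1)\theta}\pi_{n-1}^{-n\theta}\psi(x^{(n-2)}).
\]
For $\psi=\pi_{n-2}^\theta\mathcal F_{n-2}(\,\cdot\,;s')$ they equal $\mathcal F_n(x;s',-\theta,-n\theta)$ and $\mathcal F_n(x;s',-n\theta,-\theta)$, which agree by the first fact. By the second fact, the averages agree whenever $\psi$ is $\pi_{n-2}^\theta$ times a symmetric polynomial. Both laws have compact support in $(0,\infty)^{n-2}$, so they coincide.

\begin{thebibliography}{99}
\bibitem{Muirhead} R.~J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}, Wiley (1982).
\bibitem{WWKK} T. Wirtz, D. Waltner, M. Kieburg, S. Kumar, \emph{The Correlated Jacobi and the Correlated Cauchy-Lorentz ensembles}, arXiv:1505.00675.
\bibitem{Wachter} K.~W. Wachter, \emph{The limiting empirical measure of multiple discriminant ratios}, Ann. Statist. \textbf{8}, 937 (1980).
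\bibitem{Silverstein} J.~W. Silverstein, \emph{Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices}, J. Multivariate Anal. \textbf{55}, 331 (1995).
\bibitem{BS} Z.~D. Bai, J.~W. Silverstein, \emph{CLT for linear spectral statistics of large-dimensional sample covariance matrices}, Ann. Probab. \textbf{32}, 553 (2004).
\bibitem{ZBY} S. Zheng, Z.~D. Bai, J. Yao, \emph{CLT for eigenvalue statistics of large-dimensional general Fisher matrices with applications}, Bernoulli \textbf{23}, 1130 (2017).
\bibitem{DP} I. Dumitriu, E. Paquette, \emph{Global fluctuations for linear statistics of $\beta$-Jacobi ensembles}, Random Matrices Theory Appl. \textbf{1}, 1250013 (2012).
\bibitem{EF} L. Erd\H{o}s, B. Farrell, \emph{Local eigenvalue density for general MANOVA matrices}, arXiv:1207.0031.
\bibitem{KY} A. Knowles, J. Yin, \emph{Anisotropic local laws for random matrices}, Probab. Theory Relat. Fields \textbf{169}, 257 (2017).
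\bibitem{LSX} Y. Li, K. Schnelli, Y. Xu, \emph{Central limit theorem for mesoscopic eigenvalue statistics of deformed Wigner matrices and sample covariance matrices}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{57}, 506 (2021).
\bibitem{BES} Z. Bao, L. Erd\H{o}s, K. Schnelli, \emph{Convergence rate for spectral distribution of addition of random matrices}, arXiv:1606.03076.
\bibitem{GT} F. G\"otze, A.~N. Tikhomirov, \emph{Rate of convergence of the expected spectral distribution function to the Marchenko--Pastur law}, arXiv:1412.6284.
\bibitem{FR} P.~J. Forrester, E.~M. Rains, \emph{Interpretations of some parameter dependent generalizations of classical matrix ensembles}, Probab. Theory Relat. Fields \textbf{131}, 1 (2005).
\bibitem{DE} A. Dubbs, A. Edelman, \emph{The Beta-MANOVA ensemble with general covariance}, arXiv:1309.4328.
\bibitem{PY} D. Perales, Z. Yang, \emph{Asymptotic root distribution of polynomials under repeated polar differentiation}, arXiv:2508.18575.
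\bibitem{BB} S.~T. Belinschi, H. Bercovici, \emph{A new approach to subordination results in free probability}, J. Anal. Math. \textbf{101}, 357 (2007).
\bibitem{HL} J. Huang, B. Landon, \emph{Rigidity and a mesoscopic central limit theorem for Dyson Brownian motion for general $\beta$ and potentials}, Probab. Theory Relat. Fields \textbf{175}, 209 (2019).
\bibitem{GH} V. Gorin, J. Huang, \emph{Dynamical loop equation}, Ann. Probab. \textbf{52} (2024).
\bibitem{DouEar} A. Douady, C.~J. Earle, \emph{Conformally natural extension of homeomorphisms of the circle}, Acta Math. \textbf{157}, 23 (1986).
\bibitem{BG} A. Borodin, V. Gorin, \emph{General $\beta$-Jacobi corners process and the Gaussian free field}, Comm. Pure Appl. Math. \textbf{68}, 1774 (2015), arXiv:1305.3627.
\bibitem{Sun} Y. Sun, \emph{A new integral formula for Heckman--Opdam hypergeometric functions}, Adv. Math. \textbf{289}, 1157 (2016).
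\bibitem{OO} A. Okounkov, G. Olshanski, \emph{Shifted Jack polynomials, binomial formula, and applications}, Math. Res. Lett. \textbf{4}, 69 (1997).
\end{thebibliography}

\end{document}
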